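# Asymptotics of the Optimal Exponent for Average Case Zero Finding with a Non-Adaptive Stopping Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study zero finding on the average with respect to a conditional $r$-folded Wiener measure. The knots may be chosen adaptively, but their number $n$ is fixed in advance. It is known that the minimal average error then decays only exponentially in $n$. We determine the exponent for large smoothness $r$, up to an additive term $O(\log r)$. For function values and the error in the root sense, write the minimal error as $2^{-\gamma_n n}$. We prove that the lower and upper limits of $\gamma_n$, as $n\to\infty$, are both
$$\tfrac12 r^2+r\log_2 r+O(\log r),\qquad r\to\infty .$$
A weighted bisection method followed by interpolation attains this exponent.

We obtain the same precision for the residual error and for any fixed number of derivatives per knot. Even with all $r$ derivatives at each knot, the exponent is of order $r^2$. Only evaluations are counted, not arithmetic operations.

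*Math. Subject Classification:* 65H05, 65Y20, 60G15

*Key words:* zero finding, average case complexity, non-adaptive stopping rule, weighted bisection, integrated Wiener measure

## 1. Introduction

For functions which change sign on an interval, bisection is optimal in the worst case, however smooth the functions are, see Sikorski (1982). Better worst case rates require further assumptions, such as the concavity and slope bounds of Wang, Chen, and Xia (2027). On the average, bisection can be improved, see Graf, Novak, and Papageorgiou (1989) and Oliveira and Takahashi (2020).

Novak, Ritter, and Woźniakowski (1995) analyzed the conditional $r$-folded Wiener measure with $r\ge2$. They proved that the average number of knots needed for error $\varepsilon$ is of order $\log\log(1/\varepsilon)$. Their hybrid secant-bisection method stops adaptively. For the root criterion, their bound on its maximal number of knots is $4\log_2(1/\varepsilon)$.

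Some dependence of this kind is unavoidable. By Ritter (1994), every method with average error $\varepsilon$ uses at least a constant times $\log(1/\varepsilon)$ knots on a set of positive measure; see also Novak and Ritter (1992). So, without adaptive stopping, bisection has the optimal order for every $r$, and any benefit of smoothness lies in the constant. Ritter's theorem is the closest earlier result to ours. We know of no previous bounds which identify how this constant depends on $r$.

In this paper we find that dependence. For function values and the root criterion, the smallest fixed number of knots which gives average error $\varepsilon$ is
$$\frac{\log_2(1/\varepsilon)}{r^2/2+r\log_2r+O(\log r)},$$
provided that $\varepsilon$ is small enough in terms of $r$ and the boundary values. Thus smoothness saves a factor of about $r^2/2$ over bisection, and no more. This number can also be imposed as a cap on the number of knots while keeping the average number of the hybrid method, up to an additive constant.

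The terms have different origins. The difficult functions are those whose first $r$ derivatives almost vanish at a zero. The rarity of such flat zeros gives the term $r^2/2$, which ordinary bisection followed by interpolation already attains. The term $r\log_2r$ is gained by using the size of each function value as well as its sign. The coefficient of $r$, which happens to be zero, is the outcome of a game between the method and an adversary. We give strategies for both players, based on the same weight function.

Several ideas come from earlier work. Nested intervals and one-signed bumps are the classical tools for worst case lower bounds, as in Sikorski (1982). Evaluating at the median of a weight goes back to the probabilistic bisection of Horstein (1963). One estimate in Lemma 3.4 is a version of the inequality of Ingham (1936). The main new step is a Gaussian adversary whose answers can be compared with the true ones, up to a factor polynomial in $r$ per knot, however the knots cluster.

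Our results are asymptotic, with $n\to\infty$ first. We do not determine the exponent for an individual $r$, nor prove that its lower and upper limits agree.

## 2. Problem formulation and main results

We use the model of Novak, Ritter, and Woźniakowski (1995), and also allow $r=1$. Fix boundary values $a_l,b_l$ with $a_0<0<b_0$, and let
$$F=\{f\in C^r([0,1]):\ f^{(l)}(0)=a_l,\ f^{(l)}(1)=b_l,\ l=0,\dots,r\}.$$
Let $B$ be a Brownian motion and $W_r(t)=\int_0^t(t-v)^r/r!\,dB(v)$. The measure $P$ on $F$ is the law of $\sum_{l\le r}a_lt^l/l!+W_r(t)$, conditioned on the boundary values at $1$. It is Gaussian, and its mean $p$ is a polynomial.

Fix $0\le k\le r$ and write
$$f[x]=(f(x),\dots,f^{(k)}(x)),\qquad D_xf=(f(x),\dots,f^{(r)}(x)).$$
A method $S_n$ computes $f[x_1],\dots,f[x_n]$ and returns a point $S_n(f)\in[0,1]$. Each knot, and the output, is a Borel function of the preceding data. The error $\Delta(S_n,f)$ is the distance from $S_n(f)$ to $f^{-1}(0)$ in the *root sense*, and $|f(S_n(f))|$ in the *residual sense*. Put
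$$e_n=\inf_{S_n}\int_F\Delta(S_n,f)\,dP(f),\qquad 
\gamma^-=\liminf_{n\to\infty}\frac{\log_2(1/e_n)}n,\qquad 
\gamma^+=\limsup_{n\to\infty}\frac{\log_2(1/e_n)}n .$$
Lower bounds on $e_n$ also apply to adaptive stopping rules which almost surely use at most $n$ knots.

The results involve the numbers
$$s=r+\tfrac12,\qquad \kappa=\sum_{l=0}^r(s-l)=\frac{(r+1)^2}2,\qquad m=\sum_{l=0}^k(s-l),\qquad q=\kappa+\sigma,$$
where $\sigma=1$ in the root sense and $\sigma=s$ in the residual sense. In Section 3 we prove upper bounds on the error.

**Theorem A** *(i) For all $r\ge1$ and $0\le k\le r$ we have $\gamma^-\ge q-1$.*

*(ii) For each $k$ there is a constant $C_k$ such that, for all $r\ge\max\{2,k\}$,*
$$\gamma^-\ge q+m\log_2(q/m)-C_k\log r .$$

In Section 4 we prove the corresponding lower bounds.

**Theorem B** *(i) There is an absolute constant $C$ such that, for all $r\ge1$ and $0\le k\le r$,*
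$$\gamma^+\le q+C\,(r+1)(k+1)\log\frac{2(r+1)}{k+1}.$$

*(ii) For each $k$ there is a constant $C_k$ such that, for all $r\ge\max\{2,k\}$,*
$$\gamma^+\le q+m\log_2(q/m)+C_k\log r .$$

Both theorems hold for both error criteria, and their constants do not depend on the boundary values. Expanding $q$ and $m$ gives the following.

**Corollary** *Uniformly in $k$, the exponents $\gamma^\pm$ are of order $r^2$. If $k=o(r)$, then $\gamma^\pm=(1/2+o(1))\,r^2$. For fixed $k$ and $r\to\infty$, in the root sense,*
$$\gamma^\pm=\frac{r^2}2+(k+1)\,r\log_2\frac r{2(k+1)}+r+O(\log r).$$
*In the residual sense, $r$ is added to the right hand side.*

Below, $C$ denotes positive constants which depend at most on $k$. The letter $c$ denotes positive constants which may also depend on $r$ and the boundary values, but not on $n$ or the method. Both may change from one occurrence to the next. We always assume that $n$ is large in terms of $r$ and the boundary values.

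For bounded $r$, part (ii) of each theorem follows from part (i). In proving (ii) we may therefore take $r$ large in terms of $k$. We then put
$$\tau=m/q,\qquad \Lambda=2^{-q}\tau^m,\qquad\text{and note that}\qquad \frac1r\le\tau\le\frac{2(k+1)}{r+1}\le10^{-3}. \tag{2.1}$$
We have to show that $(\Lambda r^{-C})^n\le e_n\le(\Lambda r^C)^n$.

## 3. Weighted bisection and proof of the upper bounds

We begin with an informal description. Call $[\alpha,\beta]$ a *bracket* if $f(\alpha)<0\le f(\beta)$. On a bracket of length $h$, interpolation converges very fast unless $f$ is flat there, that is, unless $f^{(l)}$ is at most of order $h^{s-l}$ for all $l\le r$. Flatness at a given place has probability about $h^\kappa$ and causes an error of about $h^\sigma$. This explains the exponent $q$.

Suppose next that the observed values $r!f^{(l)}(x_j)$, $l\le k$, have size $d^{s-l}$. A flat point within distance $d$ of $x_j$ is then very unlikely. A flat point $t$ farther away has likelihood about $(d/|t-x_j|)^m$. To balance this against $h^q$, we bisect with respect to the $q$-th root of the likelihood.

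The first two lemmas concern such weights and will also be used in Section 4. In both, $0<\tau\le10^{-3}$ and
$$\eta=6\tau\log(1/\tau)<0.042 .$$

**Lemma 3.1** *Let $I_0\supset\dots\supset I_i$ be closed intervals with lengths $L_j>0$, and let $\mathcal S\subset\{1,\dots,i\}$. For $j\in\mathcal S$, let $x_j$ lie in the middle third of $I_{j-1}$. Assume that $I_j$ is contained in one of the two sides into which $x_j$ divides $I_{j-1}$. Let $\lambda_j$ be the length of that side, and let $d_j\ge\tau^2\lambda_j$. Then*
$$w_i(t)=\prod_{j\in\mathcal S}\min\{1,d_j/|t-x_j|\}^\tau \tag{3.1}$$
*satisfies $\max_{I_i}w_i\le e^\eta\min_{I_i}w_i$.*

**Proof:** On $I_i$, the logarithm of each factor varies by at most $2\tau\log(1/\tau)$. We use this for the last knot on each side of $I_i$.

For any other $j\in\mathcal S$, let $j'$ be the next index in $\mathcal S$ whose knot is on the same side. Since $x_j$ is not interior to $I_{j'-1}$, we have $\operatorname{dist}(x_j,I_i)\ge|x_j-x_{j'}|\ge L_{j'-1}/3$. So the logarithm of the $j$-th factor varies by at most $3\tau L_i/L_{j'-1}$. The indices $j'$ are distinct, and each step in $\mathcal S$ multiplies the length by at most $2/3$. Hence these terms sum to at most $6\tau$. Finally, $4\tau\log(1/\tau)+6\tau\le\eta$. $\square$

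**Lemma 3.2** *Let $w>0$ be continuous on $[0,1]$, with $\int_0^1w=1$ and $\max w\le e^\eta\min w$. Then*
$$\sup_{0<\delta\le1}\int_\delta^1(\delta/u)^\tau w(u)\,du\le\tau^\tau e^{7\tau\eta},\qquad 
\int_\tau^{1-\tau^2}(\tau/u)^\tau w(u)\,du\ge\tau^\tau e^{-7\tau\eta}.$$

**Proof:** We have $|w-1|\le2\eta$ and
$$\int_\delta^1u^{-\tau}w=1-\int_0^\delta w+\int_\delta^1(u^{-\tau}-1)\,w. \tag{3.2}$$
The right hand side is at most
$$1-(1-2\eta)\delta+(1+2\eta)\frac\tau{1-\tau}\le\exp\bigl(\tau+4\tau\eta-(1-2\eta)\delta\bigr).$$
The maximum of $\delta^\tau e^{-(1-2\eta)\delta}$ is $\tau^\tau e^{-\tau}(1-2\eta)^{-\tau}$. This proves the first estimate.

For the second, take $\delta=\tau$ and use $\int_\tau^1(u^{-\tau}-1)\,du\ge\tau\int_\tau^1\log(1/u)\,du\ge\tau(1-\eta)$. Then (3.2) is at least $1-5\tau\eta$. Omitting $[1-\tau^2,1]$ loses at most $2\tau^2\le\tau\eta$. $\square$

We now describe how our methods finish. Let $F_n$ consist of all $f\in F$ with $\|f'\|_\infty\le n$ and
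$$|f^{(r)}(u)-f^{(r)}(v)|\le n\,\bigl(|u-v|\log(e/|u-v|)\bigr)^{1/2},\qquad u\ne v.$$
Both seminorms are almost surely finite, the second by Lévy's modulus of continuity. They therefore have Gaussian tails by Fernique's theorem, see Ledoux and Talagrand (1991, Section 3.1). By the Cauchy–Schwarz inequality, $F\setminus F_n$ contributes at most $e^{-cn^2}$ to the average error of any method.

**Lemma 3.3** *There is a procedure which starts from a bracket of length $h$ and midpoint $x$, uses at most $c\log n$ function values, and has the following property for $f\in F_n$. Either its error is at most $ne^{-n^2}$, or its error is at most $cn^2h^\sigma$ and*
$$|f^{(l)}(x)|\le c\,n^2h^{s-l},\qquad l=0,\dots,r. \tag{3.3}$$

**Proof:** The procedure stops as soon as the current interval has length at most $e^{-n^2}$. Otherwise let $[\alpha,\beta]$ be this interval and $h$ its length. Let $u$ be the polynomial of degree at most $r$ which interpolates $f$ at $r+1$ equidistant points, including $\alpha$ and $\beta$.

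For $f\in F_n$, the Taylor polynomial of degree $r$ at the midpoint differs from $f$ by at most $2n^2h^s$ on $[\alpha,\beta]$. Hence $|f-u|\le\varepsilon(h):=c_1n^2h^s$ there, where $c_1$ depends only on $r$.

Let $\beta'$ be the first point of $[\alpha,\beta]$ with $u\ge2\varepsilon(h)$, or $\beta$ if there is none. Let $\alpha'$ be the last point of $[\alpha,\beta']$ with $u\le-2\varepsilon(h)$, or $\alpha$ if there is none. The next interval is $[\alpha',\beta']$, with length $h'$. For $f\in F_n$ it is a bracket, and $|u|\le2\varepsilon(h)$ on it.

Put $Q=\max_{[\alpha,\beta]}|f|/\varepsilon(h)$, and define $Q'$ likewise. Suppose $Q\ge4$. Chebyshev's bound for a polynomial outside an interval gives $Q-1\le2(4h/h')^r$. Also $\max_{[\alpha,\beta]}|u|>2\varepsilon(h)$, so $|u|=2\varepsilon(h)$ at $\alpha'$ or $\beta'$, and there $|f|\ge\varepsilon(h)$. Thus
$$h/h'\ge Q^{1/r}/16,\qquad Q'\ge(h/h')^s\ge16^{-s}Q^{s/r}.$$
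If $Q\ge Q_0:=16^{4rs}$, then $Q'\ge Q^{1+1/(4r)}$. In that case the length falls below $e^{-n^2}$ within $c\log n$ iterations. We allow this many iterations and return the midpoint of the last interval.

If the first $Q$ is smaller than $Q_0$, then $f$ and its Taylor polynomial at $x$ are bounded by $cn^2h^s$ on the first bracket. This gives the second error bound. It also gives (3.3), by the equivalence of norms on polynomials of degree at most $r$. $\square$

The next lemma bounds the probability of flatness together with prescribed observations.

**Lemma 3.4** *Let $x,t_1,\dots,t_i$ be distinct points of $[n^{-2},1-n^{-2}]$, where $i\ge0$, and $r\ge2$ if $i>0$. Put $\ell_j=|t_j-x|$. Assume that, for any two points on the same side of $x$, the larger distance is at least $3/2$ times the smaller. Let $R$ be $f$ minus its Taylor polynomial of degree $r$ at $x$, and let*
$$U_j=\bigl(r!\,R^{(l)}(t_j)/\ell_j^{\,s-l}\bigr)_{l=0}^k .$$
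*There is $C_0$, depending only on $k$, such that the density of $(D_xf,U_1,\dots,U_i)$ under $P$ is at most*
$$c\,n^{4\kappa}\prod_{j=1}^ir^{C_0}\exp\bigl(-r^{-C_0}|u_j|^2\bigr).$$

**Proof:** We first omit the conditioning at $1$. Then $R(t)=\int_x^t(t-v)^r/r!\,dB(v)$, so $U=(U_j)$ depends only on the increments of $B$ in $[n^{-2},1-n^{-2}]$. Given these increments, $D_xf$ is a translate of a unit triangular image of $D_{n^{-2}}W_r$. By scaling, its conditional density is at most $cn^{2\kappa}$. The same bound holds for $D_1f$, given $B$ on $[0,1-n^{-2}]$.

Conditioning on $D_1f=(b_l)$ divides the joint density by a positive constant. It therefore suffices to show that, without conditioning, the covariance matrix of $U$ has its eigenvalues in $[r^{-C},r^C]$.

The two sides of $x$ are independent, and on each side $R$ is a copy of $W_r$, up to reflection. So consider one side. The process $\Theta(v)=r!\,e^{-sv}W_r(e^v)$ is the convolution of white noise with
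$$G(v)=e^{-v/2}(1-e^{-v})^r\,1_{v>0}.$$
The points $v_j=\log\ell_j$ are at least $\log(3/2)$ apart. Up to signs, $U_j$ is the image of $(\Theta^{(l)}(v_j))_{l\le k}$ under a unit triangular matrix. This matrix and its inverse have entries bounded by $r^C$. Hence we may replace $U$ by $(\Theta^{(l)}(v_j))_{j,l}$.

For $l\le k$ we have $|G^{(l)}(v)|\le s^le^{-v/2}$. The covariances are therefore bounded by $r^Ce^{-|v_j-v_{j'}|/2}$, and summing a row gives the upper bound on the eigenvalues.

For the lower bound, the beta integral and the product formula for $\cosh$ give
$$|\widehat G(\omega)|^2=\frac{(r!)^2}{\prod_{j=0}^r((j+1/2)^2+\omega^2)}\ge\frac{\widehat G(0)^2}{\cosh\pi\omega}\ge\frac1{(r+1)^2\cosh\pi\omega}.$$
For real coefficients $\mathbf a=(a_{j,l})$, put $A(\omega)=\sum a_{j,l}(\mathrm i\omega)^le^{\mathrm i\omega v_j}$. The variance of $\sum a_{j,l}\Theta^{(l)}(v_j)$ is $(2\pi)^{-1}\int|A|^2|\widehat G|^2$. It remains to find $T$, depending only on $k$, with
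$$\int_{-T}^T|A|^2\ge|\mathbf a|^2/C. \tag{3.4}$$

Choose real Schwartz functions $\phi_0,\dots,\phi_k$, with Fourier transforms supported in $[-1,1]$, such that $\phi_l^{(l')}(0)=\delta_{ll'}$ for $l'\le k$. Put $b_{j,l}=T^la_{j,l}$ and $\phi(v)=\sum b_{j,l}\,\phi_l(T(v-v_j))$. For large $T\ge1$, rapid decay and the separation of the $v_j$ yield
$$\sum a_{j,l}\,\phi^{(l)}(v_j)\ge|\mathbf b|^2/2,\qquad\|\phi\|_2\le C|\mathbf b|.$$
The sum equals $(2\pi)^{-1}\int_{-T}^T\widehat\phi\,A$. Since $|\mathbf b|\ge|\mathbf a|$, the Cauchy–Schwarz inequality gives (3.4). $\square$

**Proof of Theorem A(i):** Bisect until only the knots needed for Lemma 3.3 remain, and then apply that lemma. The bracket has length $h\le n^c2^{-n}$, and there are $1/h$ possible brackets.

The zeros of $f\in F_n$ have distance at least $c/n$ from $0$ and $1$. So every bracket of length at most $n^{-2}$ lies in $[n^{-2},1-n^{-2}]$. For each such bracket, (3.3) has probability at most $n^ch^\kappa$, by Lemma 3.4 with $i=0$. Hence $e_n\le n^ch^{q-1}+e^{-cn^2}$. $\square$

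We now define the weighted method. Assume (2.1), and put
$$K=r^{C_0+3},\qquad\mathcal D=\{0,\tau^2,2\tau^2,\dots\}\cap[0,1/2].$$
A *block* starts with a bracket $I_0$ and the weight $w_0=1$. For $j=1,\dots,r^2$ it does the following.

1. Evaluate $f[x_j]$ at the point $x_j$ which divides $I_{j-1}$ into two sides of equal $w_{j-1}$-mass.
2. Keep the left side if $f(x_j)\ge0$, and the right side otherwise. Let $\lambda_j$ be its length.
3. Let $\delta_j$ be the largest $\delta\in\mathcal D$ such that $r!\,|f^{(l)}(x_j)|\ge K(\delta\lambda_j)^{s-l}$ for some $l\le k$.
4. Let $I_j$ consist of the points of the kept side at distance at least $\delta_j\lambda_j$ from $x_j$.
5. Put $d_j=\lambda_j$ if $\delta_j=\max\mathcal D$, and $d_j=(\delta_j+\tau^2)\lambda_j$ otherwise. Define $w_j$ by (3.1) with $\mathcal S=\{1,\dots,j\}$.

Then $f$ is evaluated at both endpoints of $I_{r^2}=[\alpha,\beta]$. If this interval is a bracket, it is the new bracket, and the block is *successful*.

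Otherwise the block *fails*. If $f(\beta)<0$, let $j$ be the last step in which the left side was kept. Then $\beta=x_j-\delta_j\lambda_j$ with $\delta_j>0$, and $[\beta,x_j]$ is the new bracket. In the remaining case $f(\alpha)\ge0$, and we obtain a bracket $[x_j,\alpha]$ in the same way. We call $x_j$ the *witness* of the failure.

The complete method has four phases:

- $\lceil2\log_2n\rceil$ bisection steps;
- as many blocks as the total of $n$ knots permits;
- $\lceil5\log_2n\rceil$ bisection steps;
- the procedure of Lemma 3.3.

**Proof of Theorem A(ii):** Consider one block. By induction and Lemma 3.1, each $x_j$ lies in the middle third of $I_{j-1}$, and $w_j$ varies by a factor at most $e^\eta$ on $I_j$. The masses $M_j=\int_{I_j}w_j$ satisfy
$$M_j\le\tfrac12\,\tau^\tau e^{8\tau\eta}M_{j-1}.$$
If $\delta_j<\max\mathcal D$, this follows from Lemma 3.2 with $\delta=\delta_j+\tau^2$, since the extra piece of relative length $\tau^2$ has relative mass at most $2\tau^2$. If $\delta_j=\max\mathcal D$, then at most the fraction $0.55<\tau^\tau$ of the mass of the kept side survives.

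Now $q\tau\eta\le C\log r$ and $q\eta\le r^2$. Taking $q$-th powers, we get
$$(L_{r^2}/L_0)^q\prod_{j=1}^{r^2}\min\{1,d_j/|t-x_j|\}^m\le(\Lambda r^C)^{r^2},\qquad t\in I_{r^2}. \tag{3.5}$$

Call the list of all signs and all $\delta_j$ in the first three phases the *record* of $f$. There are at most $r^{Cn}$ records. A record determines all knots of these phases and the resulting bracket, with length $h$ and midpoint $x$. Fix the record of some function in $F_n$. Its bracket after the first phase lies in $[n^{-2},1-n^{-2}]$. We estimate the probability that $f$ has this record and satisfies (3.3).

We use the knots $x_1,\dots,x_{r^2}$ of each successful block and the witness of each failed block. For a used knot $x_j$, all later brackets lie in its kept side. So $\ell_j=|x_j-x|$ satisfies
$$h/2\le\ell_j\le\lambda_j,\qquad h\le n^{-5}\lambda_j .$$
An earlier used knot on the same side of $x$ is separated from $x_j$ by the discarded side of $I_{j-1}$, whose length is at least $\lambda_j/2\ge\ell_j/2$. Thus Lemma 3.4 applies to the used knots.

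By (3.3), the Taylor polynomial $f-R$ satisfies
$$r!\,|(f-R)^{(l)}(x_j)|\le cn^2h^{1/2}\lambda_j^{r-l}\le(\tau^2\lambda_j)^{s-l},\qquad l\le k.$$
For a knot of a successful block with $\delta_j<\max\mathcal D$, step 3 now gives $|U_{j,l}|\le(K+1)(d_j/\ell_j)^{s-l}$ for all $l\le k$. For a witness, $\ell_j\le\delta_j\lambda_j$ and $\delta_j\ge\tau^2$ give $|U_j|\ge K-1$.

We integrate the density bound of Lemma 3.4 under these restrictions.

- Condition (3.3) contributes at most $n^ch^\kappa$.
- A knot of a successful block contributes at most $r^C\min\{1,d_j/\ell_j\}^m$. Here we integrate over all of $\mathbb R^{k+1}$ if $d_j\ge\ell_j$.
- A witness contributes at most $r^Ce^{-r^5}\le(\Lambda r^C)^{r^2}$, because $\Lambda\ge e^{-r^2}$.

On this event the error is at most $cn^2h^\sigma$ for $f\in F_n$. Moreover, $h$ is at most the product of the ratios $L_{r^2}/L_0$ of the successful blocks. If there are $b$ blocks, (3.5) with $t=x$ shows that the event contributes at most $n^c(\Lambda r^C)^{br^2}$ to the average error.

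Finally, $n\ge br^2\ge n-2n/r^2-c\log n$, so $\Lambda^{br^2}\le n^ce^{2n}\Lambda^n$. Summation over the records gives $e_n\le n^c(\Lambda r^C)^n+e^{-cn^2}$. $\square$

**Remark 3.1** Let $r\ge2$, $k=0$, and $A_\varepsilon=\log\log(1/\varepsilon)/\log((1+\sqrt5)/2)$. Novak, Ritter, and Woźniakowski (1995, Section 3) show that their hybrid method has error at most $\varepsilon$ for every $f$. They also show that, for $0<\delta\le1/2$, it uses more than $A_\varepsilon+c\log(1/\delta)$ knots with probability at most $\delta$.

Run it with accuracy $\varepsilon/2$ for at most $(\log(1/\varepsilon))^{1/2}$ steps. If it has not stopped, restart with a method that has average error at most $\varepsilon/2$ and the smallest possible fixed number of knots. The combination has average error at most $\varepsilon$. It uses at most $A_\varepsilon+c$ knots on the average, and never more than $(1+o(1))\log_2(1/\varepsilon)/\gamma^-$.

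## 4. Proof of the lower bounds

We construct a random function $\tilde f$ while the method runs. We then show that the data produced by $\tilde f$ are sufficiently likely under $P$, and that they force a large error.

We need some standard facts, see Bogachev (1998). For a centered Gaussian random function $X$, let $\mathbb B(X)$ be the unit ball of its Cameron–Martin space.

- Continuous linear maps carry $\mathbb B(X)$ onto the ball of the image.
- The ball of an independent sum $\sum X_j$ consists of all $\sum t_j\varphi_j$ with $\varphi_j\in\mathbb B(X_j)$ and $\sum t_j^2\le1$.
- Let $N,N'$ be finite families of continuous linear functionals. Write $\operatorname{vol}(NX\mid N'X)$ for the square root of the determinant of the conditional covariance matrix. It is the volume of $\{N\varphi:\varphi\in\mathbb B(X),\ N'\varphi=0\}$, divided by that of the Euclidean unit ball. Also $\operatorname{vol}(NX,N'X)=\operatorname{vol}(NX\mid N'X)\operatorname{vol}(N'X)$.

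We also use that adaptive choice of functionals leads to the same conditional distributions as fixed choice, see Traub, Wasilkowski, and Woźniakowski (1988, Chapter 6).

Let $Y$ have the law of $f-p$ under $P$. Put $\|\varphi\|_H=\|\varphi^{(r+1)}\|_2$. Then $\mathbb B(Y)$ consists of the functions in the Sobolev space $W_2^{r+1}([0,1])$ with $D_0\varphi=D_1\varphi=0$ and $\|\varphi\|_H\le1$. By Taylor's formula,
$$D_x\varphi=0\quad\Longrightarrow\quad|\varphi^{(l)}(t)|\le\|\varphi\|_H\,\frac{|t-x|^{s-l}}{(r-l)!},\qquad l\le r. \tag{4.1}$$

Consider a method with $n-1$ knots, and add an evaluation at its output. Replace repeated knots and endpoints by unused interior points, which loses no information. We may thus assume that $x_1,\dots,x_n$ are distinct points of $]0,1[$ and that the output belongs to $\{0,1,x_1,\dots,x_n\}$.

Let $0<\tau\le10^{-3}$, to be chosen in terms of $r$ and $k$. We define intervals $I_i=[\alpha_i,\beta_i]$ of length $L_i$, starting with $I_0=[1/3,2/3]$. Step $i$ is *central* if $x_i$ is within $L_{i-1}/10$ of the midpoint of $I_{i-1}$.

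- In a central step we choose one of the two sides of $x_i$ in $I_{i-1}$, by a rule given later which depends only on $x_1,\dots,x_i$. Let $\lambda_i$ be its length and $d_i=\tau\lambda_i$. Then $I_i$ consists of the points of this side whose distance from $x_i$ lies in $[d_i,(1-\tau^2)\lambda_i]$.
- In any other step, $I_i\subset I_{i-1}$ has length $0.55L_{i-1}$. It lies at distance $0.01L_{i-1}$ from the endpoint of $I_{i-1}$ which is farther from $x_i$.

In either case both endpoints move inwards by at least $\tau^2L_i$, and
$$L_{i-1}/3\le L_i\le0.6L_{i-1},\qquad\operatorname{dist}(x_j,I_i)\ge\tau L_i\quad(j\le i). \tag{4.2}$$
Let $x$ be the midpoint of $I_n$. For $1\le i\le n$ put
$$J_i^-=[\alpha_{i-1}-\tau L_{i-1},\,\alpha_i],\qquad J_i^+=[\beta_i,\,\beta_{i-1}+\tau L_{i-1}].$$
Their lengths lie between $\tau L_{i-1}$ and $L_{i-1}$. Hence every point of such an interval $J$ is within $2|J|/\tau$ of $x$. We need three further properties.

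**(a)** No knot $x_j$ with $j<i$ is interior to $J_i^\pm$. This follows from (4.2).

**(b)** Each point is interior to at most $\tau^{-2}-1$ of the intervals $J$. Indeed, suppose that the interiors of $J_i^+$ and $J_j^+$ meet, with $j\ge i+2$. Then
$$\beta_i<\beta_{j-1}+\tau L_{j-1}\le\beta_i-\tau^2L_{i+1}+\tau L_{j-1}.$$
So $0.6^{\,j-i-2}>\tau$, and $j-i<2+2\log(1/\tau)$. The left side is symmetric.

**(c)** Let $\operatorname{dist}(t,I_i)\ge\tau L_i/2$. Then either $\operatorname{dist}(t,I_0)\ge\tau/6$, or $t$ lies in some $J=J_j^\pm$ with $j\le i$, at distance at least $\tau|J|/6$ from both endpoints. To see this on the right side, locate $t$ in the decreasing sequence $\beta_j+\tau L_j/2$, $0\le j\le i$, and use (4.2).

We now define the random function. On $[0,1]$ let
$$\psi(z)=\frac{(z(1-z))^{r+1}}{(r+1)!},\qquad V(z)=\sum_{l=0}^r\zeta_lz^l+r!\,W_r(z),\qquad Z(z)=\theta_1\sum_{l=0}^k\xi_lz^l+\theta_2V(z).$$
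Here $\theta_1=(r+2)^{-k-3}$ and $\theta_2=16^{-r-1}$. The $\xi_l,\zeta_l$ are standard normal, and independent of each other and of $W_r$. The first part of $Z$ will give a precise estimate in central steps. The second part will give a rough estimate for arbitrary knots.

For each $J=J_i^\pm$, let $z=z(t)$ be the increasing affine map taking $J$ onto $[0,1]$, and let $Z_J$ be a copy of $Z$ indexed by $(i,\pm)$. Put
$$g_J(t)=\pm\tau|J|^s\psi(z),\qquad X_J(t)=\tau|J|^s\psi(z)Z_J(z)\qquad(t\in J),$$
and extend both by zero.

For the outer region, let $\chi(t)=\tau4^{-r-1}\operatorname{dist}(t,I_0)^{r+1}$. Fix $g_0\in F$ which is $\operatorname{dist}(t,I_0)^{r+1}$ times a smooth function that is negative on $[0,1/3]$ and positive on $[2/3,1]$.

For the inner region, let $X_*(t)=L_n^sY_*((t-\alpha_n)/L_n)$ on $I_n$, extended by zero, where $Y_*$ is a copy of $Y$. Take $Y$, $Y_*$, and the $Z_J$ independent, and set
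$$\tilde f=g+X,\qquad g=g_0+\sum_Jg_J,\qquad X=\chi Y+\sum_JX_J+X_* .$$
By (a) and (4.2), $\tilde f[x_i]$ involves only terms determined by $x_1,\dots,x_i$. So the method can be run on $\tilde f$.

In the next two lemmas the knots, and hence the intervals, are held fixed.

**Lemma 4.1** *We have $\mathbb B(X)\subset\mathbb B(Y)$, $\|g-p\|_H\le2\sqrt n$, and $\operatorname{Prob}(\|Z\|_\infty\le1/2)\ge1/2$.*

**Proof:** By Rodrigues' formula, $\psi^{(r+1)}$ is a shifted Legendre polynomial, up to sign. It is therefore bounded by $1$, and integration gives $|\psi^{(r+1-j)}|\le1/j!$. Thus
$$\|\psi u\|_H\le\sum_{j=0}^{r+1}\binom{r+1}j\frac{\|u^{(j)}\|_2}{j!}.$$
For $u=z^l$ with $l\le r$, the sum is at most $\binom{r+1+l}l\le\min\{(r+2)^l,4^{r+1}\}$. If $D_0u=0$ and $\|u\|_H\le r!$, then $\|u^{(j)}\|_2\le r!/(r+1-j)!$, and the sum is at most $\sum_j\binom{r+1}j^2\le4^{r+1}$. For $u\in\mathbb B(Z)$ it follows that
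$$\|\psi u\|_H\le\theta_1(k+1)(r+2)^k+\theta_2(r+2)4^{r+1}\le1 .$$
Rescaling to $J$ with the factor $|J|^s$ preserves $\|\cdot\|_H$. So $g_J$ and all elements of $\mathbb B(X_J)$ have norm at most $\tau$.

For $\varphi\in\mathbb B(Y)$ we have $\|\varphi^{(r+1-j)}\|_2\le1/j!$. Leibniz' rule then gives $\|\chi\varphi\|_H\le\tau4^{-r-1}\sum_j\binom{r+1}j^2\le\tau$.

By (b), at most $\tau^{-2}$ of the terms $\chi Y$ and $X_J$ overlap at almost every point, and all of them vanish on $I_n$. The pointwise Cauchy–Schwarz inequality yields $\mathbb B(X)\subset\mathbb B(Y)$ and $\|g-g_0\|_H^2\le2n$. Since $n$ is large, the second claim follows.

Finally, $\|r!\,W_r\|_\infty\le\|B\|_\infty$. Hence $E\|Z\|_\infty\le\theta_1(k+1)+\theta_2(r+3)\le1/4$, and Markov's inequality gives the last claim. $\square$

We compare the randomness left in the $i$-th answer of $\tilde f$ with that left under $P$ when $D_xf$ is also known. Put
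$$\rho_i=\frac{\operatorname{vol}(X[x_i]\mid X[x_1],\dots,X[x_{i-1}])}{\operatorname{vol}(Y[x_i]\mid Y[x_1],\dots,Y[x_{i-1}],D_xY)}.$$
The denominator is positive, since $x,x_1,\dots,x_n$ are distinct interior points.

**Lemma 4.2** *(i) In every step, $\rho_i\ge\tau^{5(r+1)(k+1)}$.*

*(ii) If (2.1) holds and step $i$ is central, then $\rho_i\ge r^{-C}(d_i/|x-x_i|)^m$.*

**Proof:** (i) We find a function $\mu$ with $\mu(x_i)\ge\tau^{5(r+1)}$ such that
$$\varphi\in\mathbb B(Y),\ D_x\varphi=0\quad\Longrightarrow\quad\mu\varphi\in\mathbb B(X). \tag{4.3}$$
This suffices. Multiplication by $\mu$ preserves the conditions $\varphi[x_j]=0$ for $j<i$, however close these knots are to $x_i$. It acts on $\varphi[x_i]$ by a triangular matrix with determinant $\mu(x_i)^{k+1}$.

Apply (c) to $t=x_i$. In the first case take $\mu=\chi$, for which $\chi(x_i)\ge\tau(\tau/24)^{r+1}$.

In the second case let $J$ be the interval from (c). For $\varphi$ as in (4.3), define $u(z(t))=r!\,|J|^{-s}\varphi(t)$ for $t\in J$. Then $\|u\|_H\le r!$, and (4.1) gives $|u^{(l)}(0)|/l!\le\binom rl(2/\tau)^s$. The Cameron–Martin norm of $u$ with respect to $V$ is therefore
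$$\Bigl(\sum_{l\le r}\bigl(u^{(l)}(0)/l!\bigr)^2+\bigl(\|u\|_H/r!\bigr)^2\Bigr)^{1/2}\le2^r(2/\tau)^s+1\le(4/\tau)^{r+1}.$$
So (4.3) holds with $\mu=\tau\theta_2(\tau/4)^{r+1}r!\,\psi(z)$ on $J$ and $\mu=0$ elsewhere. At $x_i$ we have $z(1-z)\ge\tau/12$, whence
$$\mu(x_i)\ge\frac\tau{r+1}\Bigl(\frac{\tau^2}{768}\Bigr)^{r+1}\ge\tau^{5(r+1)}.$$

(ii) Let $J$ be the one of $J_i^\pm$ which contains the discarded side. Then $x_i\in J$ has distance $d_i$ from an endpoint of $J$, and $z_0=d_i/|J|$ lies in $[0.4\tau,1.5\tau]$.

For $|v|\le1$, the functions $\tau\theta_1|J|^s\psi(z)\sum_{l\le k}v_lz^l$, extended by zero, belong to $\mathbb B(X)$. By (a), their data at all earlier knots vanish. The numerator of $\rho_i$ is thus at least
$$\bigl(\tau\theta_1|J|^s\psi(z_0)\bigr)^{k+1}\prod_{l=0}^kl!\,|J|^{-l}.$$
Here $|J|^s\psi(z_0)=d_i^sz_0^{1/2}(1-z_0)^{r+1}/(r+1)!$ and $|J|^{-1}=z_0/d_i$. By (2.1), $z_0\ge0.4/r$ and $(1-z_0)^{r+1}\ge e^{-6(k+1)}$. So the numerator is at least $r^{-C}d_i^m/(r!)^{k+1}$.

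By Hadamard's inequality and (4.1), the denominator is at most
$$\prod_{l=0}^k\frac{|x-x_i|^{s-l}}{(r-l)!}\le r^C\,\frac{|x-x_i|^m}{(r!)^{k+1}}.\qquad\square$$

The next lemma reduces the lower bound to a deterministic problem.

**Lemma 4.3** *With an absolute constant $C$, the average error of the method is at least*
$$c\,n^{-1/2}e^{-C(k+1)n}\,\inf\Bigl(L_n^q\prod_{i=1}^n\rho_i\Bigr),$$
*where the infimum is over all sequences of distinct knots in $]0,1[$.*

**Proof:** We enlarge the data to $y=(f[x_1],\dots,f[x_n],D_xf)$, of dimension $n'=n(k+1)+r+1$. Let $\pi$ and $\tilde\pi$ be the densities of $y$ for $f\sim P$ and for $\tilde f$.

Each $y$ determines the knots and intervals. With these held fixed, let $N$ be the linear map from functions to data, and let $\Sigma$ and $\tilde\Sigma$ be the covariance matrices of $NY$ and $NX$. We have $\operatorname{vol}(D_xY)\le c$. Also $D_xX=D_xX_*$ is independent of the other data, and $\operatorname{vol}(D_xX_*)=cL_n^\kappa$. We apply the product rule for volumes, taking $D_x$ first for $Y$ and last for $X$. This gives
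$$(\det\tilde\Sigma/\det\Sigma)^{1/2}\ge c\,L_n^\kappa\prod_i\rho_i>0. \tag{4.4}$$

Multiplying the successive conditional densities shows that $\pi(y)$ is the normal density with parameters $(Np,\Sigma)$, evaluated at $y$. The same holds for $\tilde\pi(y)$ with $(Ng,\tilde\Sigma)$.

Write $\|v\|_\Sigma=(v^T\Sigma^{-1}v)^{1/2}$. This is the least norm of an element $\varphi$ of the Cameron–Martin space of $Y$ with $N\varphi=v$. Put $Q(y)=\|y-Ng\|_{\tilde\Sigma}$. Lemma 4.1 gives
$$\|y-Np\|_\Sigma\le Q(y)+2\sqrt n. \tag{4.5}$$
Under $\tilde\pi$, the number $Q^2$ is the sum of squares of $n'$ independent standard normal innovations. Using $Ee^{Q^2/4}=2^{n'/2}$, we see that $Q^2>12n'$ has probability at most $14^{-n'}$.

Consider the event that
$$|\chi Y|\le|g_0|/2,\qquad\|Z_J\|_\infty\le1/2\ \text{ for all }J,\qquad|Y_*^{(l)}(1/2)|\le1\ \text{ for }l\le r.$$
These conditions are independent and do not involve the knots. The first holds whenever $\|Y\|_\infty$ is small enough. So the event has probability at least $c4^{-n}$.

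On this event, $g_0+\chi Y$ has the sign of $g_0$ and at least half its modulus. The same is true of $g_J+X_J$ and $g_J$. Hence there is no cancellation outside $I_n$. By (c) and $|t-x|\le2|J|/\tau$ for $t\in J$, the data of $f=\tilde f$ satisfy
$$|f(x_i)|\ge c\,|x_i-x|^s\quad(i\le n),\qquad|f^{(l)}(x)|\le L_n^{s-l}\quad(l\le r). \tag{4.6}$$

Let $\Gamma$ be the set of all $y$ with (4.6) and $Q(y)^2\le12n'$. Then $\int_\Gamma\tilde\pi\ge c4^{-n}$. By (4.4) and (4.5),
$$\frac{\pi(y)}{\tilde\pi(y)}\ge c\,e^{-2\sqrt n\,Q(y)-2n}L_n^\kappa\prod_i\rho_i\ge c\,e^{-C(k+1)n}L_n^\kappa\prod_i\rho_i,\qquad y\in\Gamma. \tag{4.7}$$

It remains to bound the error under $P$, given $y\in\Gamma$. Let $t$ be the output and $\ell=|t-x|\ge L_n/2$. Then $|f(t)|\ge c\ell^s$, by (4.6) or by the boundary conditions. In the residual sense the error is thus at least $cL_n^s$.

For the root sense, write $f=f_y+Y_y$, where $f_y$ is the conditional mean and $Y_y$ is centered Gaussian. Let $I=[0,1]\cap[x-2\ell,x+2\ell]$. We have $\|f_y-p\|_H=\|y-Np\|_\Sigma\le c\sqrt n$. Taylor's formula at $x$ and (4.6) therefore give $\sup_I|f_y'|\le c\sqrt n\,\ell^{s-1}$.

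Next, $D_xY_y=0$ and $\mathbb B(Y_y)\subset\mathbb B(Y)$, so $E(Y_y^{(r)}(u)-Y_y^{(r)}(v))^2\le|u-v|$. The Sudakov–Fernique comparison with Brownian motion yields $E\sup_I|Y_y^{(r)}|\le c\sqrt\ell$. Hence $E\sup_I|Y_y'|\le c\ell^{s-1}$.

With conditional probability at least $1/2$, we thus have $\sup_I|f'|\le c\sqrt n\,\ell^{s-1}$. Then every zero of $f$ has distance at least $c\ell/\sqrt n$ from $t$.

For both criteria, the conditional average error is at least $cn^{-1/2}L_n^\sigma$. Integration over $\Gamma$ with (4.7) completes the proof. $\square$

It remains to choose $\tau$ and the sides.

**Proof of Theorem B(i):** Take $\tau=(k+1)/(1000(r+1))$, and choose the longer side in each central step. Then $L_i\ge\frac12(1-2\tau)L_{i-1}$ in every step. Since $q\le(r+1)^2$, Lemma 4.2(i) gives
$$L_n^q\prod_i\rho_i\ge c\,\bigl(2^{-q}e^{-(r+1)(k+1)}\tau^{5(r+1)(k+1)}\bigr)^n.$$
The claim follows from Lemma 4.3. $\square$

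**Proof of Theorem B(ii):** Assume (2.1). Define $w_i$ by (3.1), with $\mathcal S$ the set of central steps up to $i$, and let $M_i=\int_{I_i}w_i$. In a central step, choose the side with the larger $w_{i-1}$-mass. Lemmas 3.1 and 3.2 give
$$\frac{M_i}{M_{i-1}}\ge\begin{cases}\frac12\tau^\tau e^{-7\tau\eta}&\text{if step $i$ is central},\\[2pt]0.55e^{-\eta}\ge0.52&\text{otherwise}.\end{cases}$$
Since $|x-x_i|\ge d_i$ in central steps and $q\tau=m$, Lemma 3.1 also gives
$$L_n^q\prod_{i\text{ central}}(d_i/|x-x_i|)^m=(L_nw_n(x))^q\ge e^{-q\eta}M_n^q .$$

By Lemma 4.2, $L_n^q\prod_i\rho_i$ is therefore at least $c$ times a product of $n$ factors, one for each step. The factor of a central step is
$$2^{-q}\tau^me^{-7q\tau\eta}r^{-C}\ge\Lambda r^{-C},$$
because $q\tau\eta\le C\log r$. The factor of any other step is
$$0.52^q\,\tau^{5(r+1)(k+1)}\ge2^{-q}\cdot1.04^{\,r^2/2}\,r^{-5(r+1)(k+1)}\ge2^{-q}\ge\Lambda,$$
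for $r$ large in terms of $k$. Lemma 4.3 now yields $e_{n-1}\ge cn^{-1/2}(\Lambda r^{-C})^n$. Since $\log_2(1/\Lambda)=q+m\log_2(q/m)$, Theorem B is proved. $\square$
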